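# A Corrected and Elementary Convergence Proof for a Semi-smooth Newton Method in the Constrained Optimal Control of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the local convergence theorem of Jones, Liao-McPherson and Nicotra for a Riccati-based semi-smooth Newton method. The theorem is false as stated. A fixed regularization parameter can limit the rate to linear, and even without regularization the iterates can cycle arbitrarily close to the solution. All of its conclusions are recovered, under the original hypotheses, if the parameter tends to zero and each step is followed by a pointwise minimization of the Hamiltonian. The proof rests on an inequality in the plane and one integration by parts, and uses no abstract Newton theory. If no two constraints switch simultaneously, the minimization can be omitted and the rate is R-superlinear. This covers all single-input problems.

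## 1. Introduction

Indirect methods for constrained optimal control problems (OCPs) solve the optimality conditions in function space. One approach writes complementarity as a non-smooth equation and applies a semi-smooth Newton method (Ulbrich, 2002; Hintermüller et al., 2002; Gerdts, 2008). Jones et al. (2026) showed that a regularized form of the Newton step can be computed from a differential Riccati equation. Their Theorem 3 asserts that the iteration is locally well-defined, converges superlinearly in $L^\infty$, and terminates.

Their proof bounds the inverse of the step operator by following perturbations through the Riccati equations, and then quotes a convergence theorem of Gerdts (2008). This leaves two gaps. First, the quoted theorem concerns the unregularized step. Second, complementarity functions are in general not semi-smooth as operators from $L^\infty$ to $L^\infty$. This norm gap is well known, and Ulbrich (2002) bridges it with a smoothing step; see also the erratum of Gerdts and Hüpping (2011). It does not arise without inequality constraints, a case recently analyzed by Feng and Zhang (2026).

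We show that the gaps cannot be closed, so **the theorem as stated has no proof**. We prove instead a corrected theorem with the same hypotheses on the OCP and the same conclusions. The convergence argument needs only Gronwall's inequality, dominated convergence, and the finite-dimensional multiplier rule. It dispenses with semi-smooth operator calculus, Riccati sensitivity, stabilizability, and controllability. We also determine what remains true without the pointwise minimization.

Several ingredients are borrowed. The pointwise minimization is an instance of Ulbrich's smoothing step, and its Lipschitz stability, reproved here, goes back to Robinson (1980). Combining an $L^2$ estimate with a pointwise one is standard in the stability theory of OCPs (Dontchev et al., 1995). Cycling in finite dimensions is known (Ben Gharbia and Gilbert, 2012), and our second example embeds a quadratic program of Curtis et al. (2015) in an OCP.

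*Notation:* The Euclidean norm is $|\cdot|$, and $a_+=\max\{a,0\}$. Functions are defined on $[0,T]$, and pointwise statements hold almost everywhere. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are those of $L^2$ and $L^\infty$. A sequence $E_k\to0$ converges Q-superlinearly if $E_{k+1}=o(E_k)$, R-superlinearly if $E_k^{1/k}\to0$, and R-linearly if $\limsup E_k^{1/k}<1$. Constants $C$, and those implied by $O(\cdot)$, depend only on the OCP and its solution.

## 2. Problem Setting

With $w=(x,u)\in W^{1,\infty}_n\times L^\infty_m$, consider

$$
\min_{w}\ J(x(T))+\int_0^T\ell(w)\,dt\quad\text{s.t.}\quad \dot x=Ax+Bu,\quad x(0)=x_{\rm in},\quad c(w)\le0. \tag{1}
$$

The hypotheses are those of Jones et al. (2026).

**Assumption 1.**

- (i) A minimizer $\bar w$ exists.
- (ii) $J$ and $\ell$ are $C^2$.
- (iii) $J$ is convex, and $\nabla^2\ell\succeq2\sigma I$ for some $\sigma>0$.
- (iv) The components $c_1,\dots,c_p$ of $c$ are convex and $C^2$.
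- (v) $(A,B)$ is stabilizable.
- (vi) The linear independence and controllability conditions of Malanowski (2003) hold.

Jones et al. impose (vi), without writing it out, to obtain multipliers in $L^\infty$. We accordingly read linear independence in its standard form for mixed constraints. There is $\alpha>0$ such that, with $\mathcal I(t)=\{i:c_i(\bar w(t))\ge-\alpha\}$,

$$
\Big|\sum_{i\in\mathcal I(t)}v_i\nabla_uc_i(\bar w(t))\Big|\ge\alpha|v|\qquad\text{for all }v\in\mathbb R^{\mathcal I(t)}. \tag{2}
$$

Our convergence proofs use only (i)–(iv) and (2).

## 3. Solver Design

Let $z=(x,u,\lambda,\mu)\in Z=W^{1,\infty}_n\times L^\infty_m\times W^{1,\infty}_n\times L^\infty_p$, and set

$$
H(z)=\ell(w)+\lambda^\top(Ax+Bu)+\mu^\top c(w),\qquad y_i=(\mu_i,-c_i(w)).
$$

Let $\phi(a,b)$ be either $\min\{a,b\}$ or the Fischer–Burmeister (FB) function $a+b-\sqrt{a^2+b^2}$. Each vanishes exactly when $a,b\ge0$ and $ab=0$. The KKT conditions are

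$$
\begin{gathered}
\dot x=Ax+Bu,\qquad(-\dot\lambda,0)=\nabla_wH(z),\qquad\phi(y_i)=0,\\
x(0)=x_{\rm in},\qquad\lambda(T)=\nabla J(x(T)).
\end{gathered}\tag{3}
$$

We abbreviate them as $F(z)=0$ and fix a solution $\bar z\in Z$. By convexity, its primal part is the unique minimizer $\bar w$.

For the min function, the generalized gradient $\partial\phi(a,b)$ is $(1,0)$ if $a<b$, is $(0,1)$ if $a>b$, and is the segment joining them if $a=b$. For FB, $\partial\phi(y)$ is $(1,1)-y/|y|$ if $y\ne0$, and is the closed unit disc about $(1,1)$ if $y=0$. In both cases, any $g=(\eta,\gamma)\in\partial\phi(y)$ and $g'\in\partial\phi(y')$ satisfy

$$
\eta,\gamma\in[0,2],\qquad\eta+\gamma\ge\tfrac12,\qquad\phi(y)=g^\top y\le g'^\top y. \tag{4}
$$

### 3.1 The Newton step and its Riccati equation

Given $z$, choose measurable $g_i=(\eta_i,\gamma_i)\in\partial\phi(y_i)$. Put $W=\nabla^2_{ww}H(z)$ and $P_T=\nabla^2J(x(T))$, and let $D$ be the Jacobian of $c$ at $w$, with rows $D_i$. For $\delta\ge0$, the Newton point $z^+=z+\tilde z$ is defined by

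$$\dot x^+=Ax^++Bu^+,\qquad x^+(0)=x_{\rm in},\tag{5a}$$

$$(-\dot\lambda^+,0)=\nabla_wH(z)+W\tilde w+[A\ B]^\top\tilde\lambda+D^\top\tilde\mu,\tag{5b}$$

$$\lambda^+(T)=\nabla J(x(T))+P_T\tilde x(T),\tag{5c}$$

$$\phi(y_i)+(\eta_i+\delta)\tilde\mu_i-\gamma_iD_i\tilde w=0.\tag{5d}$$

This is the step (16)–(19) of Jones et al., whose $\gamma_i$ has the opposite sign. They assume that $z$ satisfies the dynamics, which (5a) does not require.

For $\delta>0$, eliminating $\tilde\mu$ leaves a linear-quadratic problem with weights

$$
\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}=W+\sum_i\frac{\gamma_i}{\eta_i+\delta}D_i^\top D_i
$$

and Riccati equation

$$
-\dot P=Q+A^\top P+PA-(PB+S)R^{-1}(PB+S)^\top,\qquad P(T)=P_T. \tag{6}
$$

Classically, (6) is solvable on $[0,T]$ when $P_T\succeq0$ and the weights are measurable, bounded and uniformly positive definite (Sontag, 1998, Section 8.2). These conditions hold near $\bar z$, as noted in Section 7.1. Equation (6) serves only to compute the step and plays no part in our estimates.

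### 3.2 Stopping Condition

Given a tolerance $\epsilon_t>0$, the iteration stops once

$$\|F(z)\|_2\le\epsilon_t.\tag{7}$$

Convergence rates refer to the sequence generated with this test switched off.

### 3.3 Implementation

**Algorithm 1.** Given $z_0\in Z$ and parameters $\delta_k\ge0$, repeat the following until (7) holds.

1. Solve (5) with $z=z_k$ and $\delta=\delta_k$.
2. Update in one of two ways.
   - *Plain version:* set $z_{k+1}=z^+$.
   - *Corrected version:* set $z_{k+1}=(x^+,\hat u,\lambda^+,\hat\mu)$, where $\hat u(t)$ and $\hat\mu(t)$ are the minimizer and multiplier of problem (8) below at $(x,\lambda)=(x^+(t),\lambda^+(t))$.

The correction solves the $m$-dimensional convex program

$$
\min_{v\in\mathbb R^m}\ \ell(x,v)+\lambda^\top Bv\quad\text{s.t.}\quad c(x,v)\le0. \tag{8}
$$

The method of Jones et al. is the plain version with a small constant $\delta_k=\delta>0$.

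## 4. Analysis

Let $E_k=\|z_k-\bar z\|_\infty$. Theorem 3 of Jones et al. makes three claims about their method under Assumption 1, for all sufficiently small $E_0$: i) the sequence is well-defined, ii) $E_k\to0$ superlinearly, and iii) the test (7) is eventually met. Section 5 disproves ii), and disproves iii) for small tolerances.

To state what is true, put $s_i(t)=|\bar y_i(t)|=\bar\mu_i(t)-c_i(\bar w(t))$. The next condition is needed only for the plain version.

**Assumption 2.** There is $s_*>0$ such that, at almost every $t$, at most one index satisfies $s_i(t)<s_*$.

This allows constraints to switch between active and inactive, one at a time. It is automatic if $p=1$. It is also automatic if $m=1$, because (2) then allows at most one index in $\mathcal I(t)$, and $s_i>\alpha$ for the others.

**Theorem 1.** *Let Assumption 1 hold, let $F(\bar z)=0$, and let $\phi$ be the min or FB function. There are $\epsilon,\bar\delta>0$ such that, whenever $E_0\le\epsilon$ and all $\delta_k\in[0,\bar\delta]$:*

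*i) both versions of Algorithm 1 are well-defined, and $E_k\le CE_0$ for all $k$.*

*Moreover, for the corrected version, and for the plain version under Assumption 2:*

*ii) $E_k\to0$ at least R-linearly. If $\delta_k\to0$, the rate is Q-superlinear for the corrected version and R-superlinear for the plain version;*

*iii) for every $\epsilon_t>0$, the test (7) is met after finitely many steps.*

**Proof.** See Section 7. ∎

The mechanism is as follows. By (4), the error made in linearizing $\phi$ is exactly $g_i^\top\bar y_i$. This quantity is $o(E_k)$ in $L^2$, though not necessarily in $L^\infty$. An integration by parts shows that the $L^2$ bound already controls the state and costate errors in $L^\infty$. The correction passes this bound on to the input and the multiplier.

## 5. Counterexamples

Both examples use the plain version and satisfy Assumption 1. In each, the scalar state is the integral of an input that enters no constraint, and the constraints are bounds on distinct other inputs. Thus (2) holds, and the system is controllable even with all constraints held active.

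**Example 1 (a fixed $\delta$ gives a linear rate).** Take

$$
\dot x=u_1,\quad x_{\rm in}=0,\quad J=0,\quad\ell=\tfrac12(x^2+u_1^2+u_2^2),\quad c=1-u_2.
$$

Consider the points with $x=u_1=\lambda=0$ and $u_2=\mu=1+\zeta$, where $\zeta$ is constant. The solution corresponds to $\zeta=0$. Step (5) preserves this family and gives

$$
\zeta^+=\zeta-\frac{\chi(\zeta)}{\chi'(\zeta)+\delta},\qquad\chi(\zeta)=\phi(1+\zeta,\zeta).
$$

For both choices of $\phi$, the function $\chi$ is smooth, with $\chi(0)=0$ and $\chi'(0)=1$. Hence, for every $\delta>0$ and every small $\zeta_0\ne0$,

$$
E_{k+1}/E_k\to\delta/(1+\delta)>0.
$$

The rate is therefore neither Q- nor R-superlinear. For the min function, $\chi(\zeta)=\zeta$ and the ratio equals $\delta/(1+\delta)$ at every step.

**Example 2 (reducing $\delta$ does not restore convergence).** Take $\phi=\min$, $T=1$, and $u=(v,u_4)$ with $v\in\mathbb R^3$. Let

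$$
\dot x=u_4,\quad x_{\rm in}=0,\quad c=-v,\quad J=-2\cosh(2)\,x,
$$

$$
\ell=\tfrac52x^2+\tfrac12u_4^2+\tfrac12v^\top Mv-x\,q^\top v,\qquad
M=\begin{bmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{bmatrix},\quad q=\begin{bmatrix}2\\1\\-3\end{bmatrix}.
$$

The leading minors of $M$ are $4,11,2$, and $q^\top M^{-1}q=2<5$, so $\ell$ is strongly convex. The solution of (3) is

$$
\bar x=\sinh2t,\quad\bar u_4=-\bar\lambda=2\cosh2t,\quad\bar v=\bar x\,(\tfrac12,0,0),\quad\bar\mu=\bar x\,(0,\tfrac32,\tfrac12).
$$

For an index set $\mathcal A$, the system $Mv-\mu=q$, with $v_i=0$ on $\mathcal A$ and $\mu_i=0$ off $\mathcal A$, has a unique solution. Three of these solutions form a cycle:

| $\mathcal A$ | $v$ | $\mu$ | $\{i:v_i<\mu_i\}$ |
|---|---|---|---|
| $\{2\}$ | $(-\frac13,0,-\frac23)$ | $(0,\frac23,0)$ | $\{1,2,3\}$ |
| $\{1,2,3\}$ | $(0,0,0)$ | $(-2,-1,3)$ | $\{3\}$ |
| $\{3\}$ | $(\frac{13}{11},-\frac6{11},0)$ | $(0,0,-\frac2{11})$ | $\{2\}$ |

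In every row, $|v_i-\mu_i|\ge2/11$ for all $i$, and some entry is at most $-6/11$.

For small $r>0$, let $\mathcal T=\{t:r\le\bar x(t)\le2r\}$. Let $z_0$ agree with $\bar z$, except that on $\mathcal T$ the pair $(v,\mu)$ is $\bar x$ times the first row. Then $z_0$ satisfies the dynamics, and $E_0\le Cr$.

Let $\delta_*=\sup_k\delta_k\le\bar\delta$. Theorem 1.i) gives $E_k\le Cr$. Estimate (18) of the Appendix then gives $\|x_k-\bar x\|_\infty\le C(\delta_*+o(1))r$ as $r\to0$, uniformly in $k$. Step (5) yields

$$
Mv^+-\mu^+=x^+q,\qquad v_i^+=-\delta_k\tilde\mu_i\ \text{ if }v_i<\mu_i,\qquad\mu_i^+=-\delta_k\tilde\mu_i\ \text{ if }v_i>\mu_i.
$$

Suppose that, on $\mathcal T$, the pair $(v,\mu)/\bar x$ is entrywise within $1/12$ of a row of the table. Then it selects the same index set as that row, so $(v^+,\mu^+)/\bar x$ is within $C(\delta_*+o(1))$ of the next row. This is less than $1/12$ when $\delta_*$ and $r$ are small.

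By induction, the iterates follow the cycle forever, and

$$
\|F(z_k)\|_2\ge\tfrac r3\,\operatorname{meas}(\mathcal T)^{1/2}>0\qquad\text{for all }k.
$$

Thus there are starting points arbitrarily close to $\bar z$ from which the iteration does not converge and, for small $\epsilon_t$, never stops. This holds for all sufficiently small parameters, including $\delta_k\equiv0$.

## 6. Conclusions

The convergence theorem of Jones et al. (2026) fails for the algorithm to which it refers. Its three conclusions hold under the same hypotheses once the regularization vanishes and a pointwise correction is added. The unmodified algorithm, with small $\delta$, is always locally well-defined. Under Assumption 2 it also converges at least R-linearly and terminates. We have not determined whether Assumption 2 can be dropped for the plain version with the FB function.

## References

Ben Gharbia, I. and Gilbert, J.C. (2012). Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Math. Program.*, 134, 349–364.

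Curtis, F.E., Han, Z., and Robinson, D.P. (2015). A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization. *Comput. Optim. Appl.*, 60, 311–341.

Dontchev, A.L., Hager, W.W., Poore, A.B., and Yang, B. (1995). Optimality, stability, and convergence in nonlinear control. *Appl. Math. Optim.*, 31, 297–326.

Feng, Y. and Zhang, H. (2026). Convergence analysis of Newton methods for nonlinear optimal control problems. arXiv:2609.30117.

Gerdts, M. (2008). Global convergence of a nonsmooth Newton method for control-state constrained optimal control problems. *SIAM J. Optim.*, 19, 326–350.

Gerdts, M. and Hüpping, B. (2011). Erratum to Gerdts (2008). *SIAM J. Optim.*, 21, 615–616.

Hintermüller, M., Ito, K., and Kunisch, K. (2002). The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optim.*, 13, 865–888.

Jones, S.J., Liao-McPherson, D., and Nicotra, M.M. (2026). A semi-smooth Newton method for the constrained optimal control of continuous-time linear systems. arXiv:2605.06991.

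Malanowski, K. (2003). On normality of Lagrange multipliers for state constrained optimal control problems. *Optimization*, 52, 75–91.

Robinson, S.M. (1980). Strongly regular generalized equations. *Math. Oper. Res.*, 5, 43–62.

Sontag, E.D. (1998). *Mathematical Control Theory*, 2nd edition. Springer.

Ulbrich, M. (2002). Semismooth Newton methods for operator equations in function spaces. *SIAM J. Optim.*, 13, 805–841.

## 7. Appendix

Sections 7.1 and 7.2 contain the complete proof for the corrected version. Section 7.3 is needed only for the plain version.

### 7.1 Estimates for one Newton step

Let $\psi(s,r)=\min\{s,r^2/s\}$, with $\psi(0,r)=0$. This function is nondecreasing in $r$, and $\psi(s,r)\le r$.

**Lemma 1.** *Let $g\in\partial\phi(y)$. If $y^*\neq0$ and the product of its coordinates is at most zero, then*

$$|g-\nabla\phi(y^*)|\le2|y-y^*|/|y^*|.\tag{9}$$

*If $\phi(\bar y)=0$, then*

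$$0\le g^\top\bar y\le2\psi(|\bar y|,|y-\bar y|).\tag{10}$$

**Proof.** For FB, (9) is the usual bound on the difference of two normalized vectors, and it is trivial at $y=0$. For min, the left side is at most $\sqrt2$. It vanishes unless the segment $[y^*,y]$ meets the diagonal, which requires $|y-y^*|\ge|y^*|/\sqrt2$.

Since $\bar y$ lies on a nonnegative half-axis, $0\le g^\top\bar y\le2|\bar y|$. If $\bar y\ne0$, let $\bar g=\nabla\phi(\bar y)$. By (4), $\bar g^\top\bar y=0$ and $(g-\bar g)^\top y\le0$. Hence $g^\top\bar y\le(g-\bar g)^\top(\bar y-y)$, and (9) gives (10). ∎

From now on, $\delta\in[0,1]$, and $E=\|z-\bar z\|_\infty$ is small enough for the following to hold.

- We have $W\succeq\sigma I$ and $P_T\succeq0$, by convexity and $\mu_i\ge-E$.
- Inequality (2) holds at $w$, for the same sets $\mathcal I(t)$, with right side $\alpha|v|/2$.
- We have $\eta_i\ge1/2$ for $i\notin\mathcal I(t)$. This follows from (9), since $\bar y_i=(0,s_i)$ with $s_i>\alpha$, and $\nabla\phi(\bar y_i)=(1,0)$.

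For $e=(e_x,e_u,e_\lambda,e_\mu)$, write $e_w=(e_x,e_u)$, $a=e_\mu$ and $b=-De_w$.

**Lemma 2.** *For all $f\in L^\infty_{n+m}$, $h\in L^\infty_p$ and $f_T\in\mathbb R^n$, the system*

$$\dot e_x=[A\ B]e_w,\qquad e_x(0)=0,\tag{11a}$$

$$(-\dot e_\lambda,0)=We_w+[A\ B]^\top e_\lambda+D^\top a+f,\qquad e_\lambda(T)=P_Te_x(T)+f_T,\tag{11b}$$

$$(\eta_i+\delta)a_i+\gamma_ib_i=h_i\tag{11c}$$

*has a unique solution $e\in Z$. With $\nu=|e_x|+|e_\lambda|+|f|$ and $\Gamma=\|f\|_2+\|h\|_2+|f_T|$, it satisfies*

$$|e|\le C(\nu+|h|),\tag{12}$$

$$\|e_x\|_\infty+\|e_\lambda\|_\infty\le C\Gamma.\tag{13}$$

**Proof.** Equation (11c) bounds $a_i$ for $i\notin\mathcal I(t)$. By (2), the $u$-rows of (11b) then bound the remaining $a_i$. Thus

$$|e|\le C\Big(|e_u|+\nu+\sum_{i\notin\mathcal I(t)}|h_i|\Big).\tag{14}$$

Multiplying (11c) by $a_i+b_i$ and discarding the squares gives $(\eta_i+\delta+\gamma_i)a_ib_i\le h_i(a_i+b_i)$. By (4),

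$$a_ib_i\le C|h_i||e|.\tag{15}$$

Multiplying the $u$-rows of (11b) by $e_u$ gives

$$\sigma|e_u|^2\le a^\top b+C\nu|e|.\tag{16}$$

Together with Young's inequality, (14)–(16) prove (12).

Next apply Gronwall's inequality forward to $e_x$ and backward to $e_\lambda$, using (14). This gives

$$\|e_x\|_\infty+\|e_\lambda\|_\infty+\|e\|_2\le C(\|e_u\|_2+\Gamma).$$

By (11a) and (11b),

$$\tfrac{d}{dt}(e_\lambda^\top e_x)=-e_w^\top We_w+a^\top b-f^\top e_w.$$

Integrating, and using $P_T\succeq0$ and (15), we obtain

$$\sigma\|e_u\|_2^2\le\int_0^T(a^\top b-f^\top e_w)\,dt-f_T^\top e_x(T)\le C\Gamma(\|e_u\|_2+\Gamma).$$

Hence $\|e_u\|_2\le C\Gamma$, which proves (13).

For existence, note that (12) used only the algebraic equations. They form a square linear system in $(e_u,e_\mu)(t)$, whose matrix therefore has a uniformly bounded inverse. Eliminating these unknowns leaves a linear ODE for $(e_x,e_\lambda)$ with bounded measurable coefficients. The terminal condition becomes $n$ linear equations for $e_\lambda(0)\in\mathbb R^n$. By (13), the homogeneous equations have only the zero solution, so the system is uniquely solvable. ∎

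Now subtract (3) from (5) and use $\phi(y_i)=g_i^\top y_i$. Step (5) becomes (11) for $e=z^+-\bar z$. Here $f$ and $f_T$ are the first-order Taylor remainders of $\nabla_wH$ and $\nabla J$, and

$$h_i=-\rho_i+\delta(\mu_i-\bar\mu_i)+O(E^2),\qquad\rho_i:=g_i^\top\bar y_i.\tag{17}$$

By (10), $0\le\rho_i\le C\psi(s_i,|z-\bar z|)$.

Uniform continuity of the second derivatives on compact sets gives $\|f\|_\infty+|f_T|=o(E)$. Also, $\psi(s_i(t),E)/E$ is at most $1$ and tends to zero with $E$ at each $t$, including those where $s_i(t)=0$. Dominated convergence gives $\|\rho_i\|_2=o(E)$. These bounds are uniform in $z$ and in the choice of $g_i$.

Choose a nondecreasing function $\omega$, with $\omega(E)\ge E$ and $\omega(E)\to0$ as $E\to0$, such that these $o(E)$ terms are at most $\omega(E)E$. Put

$$\kappa=(\delta+\omega(E))E.$$

By Lemma 2, the Newton point $z^+\in Z$ exists, is unique, and satisfies

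$$\|x^+-\bar x\|_\infty+\|\lambda^+-\bar\lambda\|_\infty\le C\kappa,\tag{18}$$

$$|z^+-\bar z|\le C\big(\kappa+\max_i\rho_i\big)\le CE.\tag{19}$$

### 7.2 Proof of Theorem 1 for the corrected version

**Lemma 3.** *If $d=|x-\bar x(t)|+|\lambda-\bar\lambda(t)|$ is below a threshold independent of $t$, then (8) has a unique KKT pair $(\hat u,\hat\mu)$, and $|\hat u-\bar u(t)|+|\hat\mu-\bar\mu(t)|\le Cd$.*

**Proof.** We suppress $t$. By (2), there is $v_0$ with $|v_0|\le C$ and $\nabla_uc_i(\bar w)^\top v_0=-1$ for $i\in\mathcal I$. For a large fixed $K$ and small $d$, the point $\bar u+Kdv_0$ is feasible in (8). The strongly convex objective $\Phi$ of (8) therefore has a unique feasible minimizer $\hat u$. Put $\Delta=|\hat u-\bar u|$.

The function $\Lambda=\Phi+\bar\mu^\top c(x,\cdot)$ is strongly convex, and (3) gives $|\nabla\Lambda(\bar u)|\le Cd$. Moreover,

$$\Lambda(\hat u)\le\Phi(\hat u)\le\Phi(\bar u+Kdv_0)\le\Lambda(\bar u)+Cd.$$

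Hence $\Delta^2\le Cd$. For small $d$, only constraints in $\mathcal I$ can be active at $\hat u$, and their gradients remain uniformly independent. So there is a unique multiplier $\hat\mu$, and

$$\nabla\Lambda(\hat u)=-\sum_{i\in\mathcal I}(\hat\mu_i-\bar\mu_i)\nabla_uc_i(x,\hat u),\qquad|\hat\mu-\bar\mu|\le C(\Delta+d).$$

Since $\Delta^2\le Cd$, we have $\nabla_uc_i(x,\hat u)^\top(\hat u-\bar u)=c_i(x,\hat u)-c_i(\bar w)+O(d)$. Complementarity gives $(\hat\mu-\bar\mu)^\top(c(x,\hat u)-c(\bar w))\ge0$. Therefore

$$\sigma\Delta^2-Cd\Delta\le\nabla\Lambda(\hat u)^\top(\hat u-\bar u)\le Cd(\Delta+d).$$

It follows that $\Delta\le Cd$, and then $|\hat\mu-\bar\mu|\le Cd$. ∎

The pair $(\hat u,\hat\mu)$ is bounded and is uniquely determined by the KKT conditions, which are preserved under limits. It is therefore continuous in $(x,\lambda)$, so the corrected iterate is measurable and lies in $Z$. Lemma 3 and (18) give

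$$E_{k+1}\le C\big(\delta_k+\omega(E_k)\big)E_k.\tag{20}$$

Choose $\epsilon$ and $\bar\delta$ small enough that the lemmas apply and $C(\bar\delta+\omega(\epsilon))\le1/2$. By induction, every step is defined and $E_{k+1}\le E_k/2$. If $\delta_k\to0$, then (20) gives $E_{k+1}=o(E_k)$. This proves i) and ii).

By (11) and (19), the errors in $\dot x_{k+1}$ and $\dot\lambda_{k+1}$ are $O(E_k)$ in $L^\infty$. The remaining terms of $F$ are locally Lipschitz in the values of $z$. Thus, for either version,

$$\|F(z_{k+1})\|_2\le C(E_k+E_{k+1}).\tag{21}$$

This proves iii). ∎

### 7.3 Proof of Theorem 1 for the plain version

*Part i).* By (19), there is a constant $K\ge2$ such that

$$|z^+-\bar z|\le\tfrac K2\Big(\kappa+\max_i\psi(s_i,|z-\bar z|)\Big).$$

If $E_0=0$, the sequence is constant. Otherwise, consider the $p+1$ disjoint intervals $(r/K,Kr)$ with $r=K^{2l}E_0$ and $l=0,\dots,p$. At each $t$, one of them contains none of the $p$ numbers $s_i(t)$. Its parameter $r(t)$ satisfies $\psi(s_i(t),r(t))\le r(t)/K$ for all $i$.

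Suppose that $|z_k(t)-\bar z(t)|\le r(t)$ almost everywhere, as is true for $k=0$. Then $E_k\le K^{2p}E_0\le K^{2p}r(t)$. For small $\epsilon$ and $\bar\delta$, the next step is defined and

$$|z_{k+1}(t)-\bar z(t)|\le\tfrac12K^{2p+1}\big(\bar\delta+\omega(K^{2p}\epsilon)\big)r(t)+\tfrac12r(t)\le r(t).$$

This proves i). After dividing $\epsilon$ by $K^{2p}$, the argument can be restarted at any iterate. Hence $E_l\le CE_k$ for all $l\ge k$.

*Parts ii) and iii).* Let Assumption 2 hold. Fix $t$, let $j$ minimize $s_i(t)$, and put $s=s_j(t)$. If $i\ne j$ or $i\notin\mathcal I(t)$, then $s_i\ge\min\{s_*,\alpha\}$, so $\rho_i$ and $h_i$ are $O(\kappa)$. Hence (14)–(16) and (18) give

$$a_j^2+b_j^2\le C(a_jb_j)_++C\kappa^2.\tag{22}$$

Taylor's formula, (11c), (17) and (19) give

$$y_j^+-\bar y_j=(a_j,b_j)+O(\kappa),\qquad g_j^\top y_j^+=O(\kappa).\tag{23}$$

These relations and $\phi$ are symmetric in the two coordinates, so we may assume that $\bar y_j=(s,0)$. Write $g_j/|g_j|=(\sin\vartheta,\cos\vartheta)$ with $\vartheta\in[0,\pi/2]$, and put $\tau=\sin\vartheta$. By (4), $\rho_j=|g_j|s\tau$ is comparable to $s\tau$. We claim that the value $\tau^+$ at the next iterate satisfies

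$$s\tau^+\le\tfrac12s\tau^2+C\kappa.\tag{24}$$

By (23), $y_j^+$ lies within $C\kappa$ of a point $y^*=\xi(\cos\vartheta,-\sin\vartheta)$ with $\xi\in\mathbb R$. By Young's inequality, (22) also holds for the coordinates of $y^*-\bar y_j$, with a larger $C$. Their product is at most $s\xi_+$, and the sum of their squares is at least $s^2-2s\xi_+$. Hence

$$s^2\le Cs\xi_++C\kappa^2.$$

So either $s\le C\kappa$, in which case (24) is trivial, or $\xi\ge s/C>0$.

In the second case, (9) gives $|g_j^+-\nabla\phi(y^*)|\le C\kappa/s$. Here $\nabla\phi(y^*)$ equals $(0,1)$ for min and $(1-\cos\vartheta,1+\sin\vartheta)$ for FB. It has length at least $1$, and after normalization its first coordinate is at most

$$\frac{1-\cos\vartheta}{1+\sin\vartheta}=\frac{\tau^2}{(1+\cos\vartheta)(1+\sin\vartheta)}\le\frac{\tau^2}2.$$

This proves (24).

The map $\tau\mapsto\tau^2/2$ is increasing and $1$-Lipschitz on $[0,1]$, and its $N$-th iterate is at most $2^{1-2^N}\tau$. Applying (24) $N$ times therefore gives

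$$s\tau_{k+N}\le2^{1-2^N}s\tau_k+C\sum_{l=k}^{k+N-1}\kappa_l.$$

Let $\theta_k=\sup_{l\ge k}(\delta_l+\omega(E_l))$. We have $s\tau_k\le CE_k$, and $\kappa_l\le C\theta_kE_k$ for $l\ge k$. Using (19) and taking the essential supremum over $t$, we obtain

$$E_{k+N+1}\le C\big(2^{-2^N}+(N+1)\theta_k\big)E_k,\tag{25}$$

with $C$ independent of $k$ and $N$.

Fix $N$ with $C2^{-2^N}\le1/4$. Then reduce $\epsilon$ and $\bar\delta$ so that $C(N+1)\theta_0\le1/4$. The error at least halves every $N+1$ steps, so it tends to zero R-linearly, and (21) gives iii).

Finally, if $\delta_k\to0$, then $\theta_k\to0$. For every $N$, (25) now gives

$$\limsup_{k\to\infty}E_k^{1/k}\le\big(C2^{-2^N}\big)^{1/(N+1)}.$$

The right side tends to zero as $N\to\infty$, which completes the proof of ii). ∎
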